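\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\bf Scalable Clustering at the Sharp Threshold: Exact Recovery in Gaussian Mixture Models with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Gallivan and Barbu proposed a Gaussian mixture model with random centers and background outliers, together with a scalable clustering algorithm for it. Their guarantee that all $N$ observations are labeled correctly needs a dimension above $256\log N$, cluster variances below $0.6$, and a suitable bandwidth. This paper determines the dimension that the problem actually requires. It is an explicit function $p^*$ of the sample size, the number of clusters and the largest variance, and it never exceeds $13.1\log N$. Above $(1+\epsilon)p^*$, a new algorithm recovers all clusters and outliers with high probability. It has no bandwidth, allows unknown and unequal variances up to $1$, and stays within the running time of the earlier algorithm. Below $(1-\epsilon)p^*$, with equal variances and a positive fraction of outliers, every method fails, even if it is given the true parameters. The number of clusters can range from one to order $N/\log N$.
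\end{abstract}

\section{Introduction}
\label{sec:intro}
Large image collections typically contain many object classes along with background images that belong to none of them. \citet{zgb} model such data by $m$ isotropic Gaussian clusters in $\mathbb R^p$, drawing both the cluster centers and the outliers from $\N(\mathbf 0,I_p)$. Their algorithm, Scalable Clustering by Robust Loss Minimization (SCRLM), picks centers from a subsample of size $n$ and places a ball of common radius around each of them.

Their main theorem assumes cluster weights of at least $a/m$ and a bandwidth $\rho$ with $\sigma_{max}\le\rho<\sqrt{0.6}$. It states that SCRLM labels all $N$ observations correctly with probability at least
\begin{equation}\label{eq:old}
1-10N^2e^{-p/128}-me^{-na/m}-2me^{-p/128}-me^{-a(N-1)/m}.
\end{equation}
This bound is informative only for $p>256\log N$. Their simulations indicate that much smaller dimensions suffice, and they leave the choice of $\rho$ to future work.

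The present paper asks for the smallest dimension in which $100\%$ accuracy is possible, and whether a scalable algorithm can reach it. The second question is the harder one. In dimension $p\asymp\log N$ there may be polynomially many clusters, some with only logarithmically many points, and no error is allowed even for the least typical center.

The contributions are the following.
\begin{enumerate}
\item An explicit threshold $p^*\le 13.1\log N$ replaces $256\log N$. It covers every $\sigma_{max}\le1$, and hence the whole model.
\item A sequential algorithm, SeqRLM, is proved to have $100\%$ accuracy with high probability for $p\ge(1+\epsilon)p^*$. It is given no information about the variances, and its running time is at most of the order of that of SCRLM.
\item A matching lower bound shows that no method has such a guarantee for $p\le(1-\epsilon)p^*$.
\item SCRLM is shown to miss the threshold for every bandwidth when $m\le n=N^{o(1)}$. A sharper analysis of SCRLM would therefore not give the result.
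\end{enumerate}
Section \ref{sec:lit} reviews related work. Section \ref{sec:main} presents the algorithm and its guarantees, Section \ref{sec:num} compares the old and new bounds numerically, and Section \ref{sec:conc} concludes. The proofs are in the appendices.

\section{Literature Reviews}
\label{sec:lit}
Clustering with a truncated quadratic loss was analyzed by \citet{lb} for Gaussian clusters on a uniform background. \citet{zgb} treated a Gaussian background and used subsampling. To our knowledge, \eqref{eq:old} is the best guarantee that has been stated for their model.

Sharp thresholds for exact recovery are known for mixtures with a common variance and no outliers. \citet{ndaoud} settled the symmetric two-component case. \citet{cy} found the cutoff in the minimum separation for up to order $\log N/\log\log N$ clusters of equal size, and a recent preprint \citep{partial} improves their analysis and gives sharp partial recovery bounds.

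Guarantees in the presence of outliers were obtained by \citet{ssh}, \citet{jyk} and \citet{dmitriev}, among others. These works allow more general contamination and bound mislabeling rates or estimation errors. They do not give a sharp condition for identifying every outlier.

Random centers in logarithmic dimension were studied by \citet{rbo}. For a balanced mixture with known common variance, centers on a sphere and no outliers, they showed that center estimation changes in difficulty at the capacity of the Gaussian channel. They obtain coarse centers by exhaustive search over a net and then decode with these centers. The idea that coarse estimates suffice for decoding is also used here. Related thresholds for matching two Gaussian point clouds are due to \citet{knw}.

With known parameters, labeling an observation is a version of the ``codeword or noise'' problem of \citet{merhav}. Our bounds for that part use standard tools from coding theory, namely the fractional moments of \citet{gallager} and the distinction between average and typical random codes \citep{bf}. The nested neighbor lists in SeqRLM resemble the filtering used in tuple lattice sieving \citep{bls}.

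In summary, the sharp clustering results above exclude outliers, while the scalable robust result is not sharp. This paper gives the threshold for the model of \citet{zgb} and shows that a scalable search attains it with unknown centers, variances and weights.

\section{Sequential Clustering by Robust Loss Minimization}
\label{sec:main}
The GMM with outliers is generated as follows. The centers $\bmu_1,\dots,\bmu_m$ and the noise vectors $\bz_1,\dots,\bz_N$ are independent $\N(\mathbf 0,I_p)$ vectors. Independently of them, the labels $l_1,\dots,l_N\in\{-1,1,\dots,m\}$ are i.i.d.\ with probabilities $w_{-1},w_1,\dots,w_m$. The observations are
\[
\bx_i=\bmu_k+\sigma_k\bz_i\ \text{ if } l_i=k>0\ \text{(positives)},\qquad
\bx_i=\bz_i\ \text{ if } l_i=-1\ \text{(negatives)}.
\]
An output has \emph{$100\%$ accuracy} if it equals $(l_1,\dots,l_N)$ after the positive labels are renamed. As in \eqref{eq:old}, probabilities include the randomness of the centers.

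\subsection{Robust Loss Function}
The log-likelihood ratio of $\N(\bmu,sI_p)$ to the background, and the associated robust loss, are
\begin{gather*}
G(\bx;\bmu,s)=\frac{\|\bx\|^2}{2}-\frac{\|\bx-\bmu\|^2}{2s}-\frac p2\log s,\\
\ell(\bx;\bmu,s)=\min\{\log n-G(\bx;\bmu,s),\,0\},
\end{gather*}
where $n$ is the subsample size. Like the loss of SCRLM, this is a truncated quadratic, but its support adapts to the cluster and to the background. Given a list of pairs $(\bmu,s)$, the \emph{current label} of $\bx$ is $-1$ if all its losses are zero. Otherwise it is the index of the pair with the smallest loss.

The list is built from small sets of observations. For an index set $T$, let
\[
\hat\bmu_T=\frac1{|T|}\sum_{h\in T}\bx_h,\quad
\hat s_T=\frac1{p|T|}\sum_{h\in T}\|\bx_h-\hat\bmu_T\|^2,\quad
\Gamma_T(\bmu,s)=\Big(\frac{\langle \bx_h-\bmu,\bx_{h'}-\bmu\rangle}{ps}\Big)_{h,h'\in T}.
\]
Write $\cos(\cdot,\cdot)$ for the cosine of the angle between two vectors, and put $r=(1-0.995\,n^{-2/p})^{1/2}$. A set $T$ of $K$ indices, generated from a seed pair $(i,j)$, is \emph{admissible} if
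\begin{equation}\label{eq:adm}
\min_{h\in T}\cos(\bx_h,\bx_i+\bx_j)\ge r
\qquad\text{and}\qquad
\|\Gamma_T(\hat\bmu_T,\hat s_T)-\Id\|_F\le K^{1/4}.
\end{equation}
The first test will force a fixed fraction of $T$ to come from one cluster. The second will ensure that this part has nearly the same mean and variance as $T$.

Algorithm \ref{alg} gives the procedure. The observations are exchangeable, so the first $n$ serve as the subsample. Ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{Sequential Clustering by Robust Loss Minimization (SeqRLM)}
\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} $\bx_1,\dots,\bx_N$, the subsample size $n$, the candidate size $K$.
\State Start with an empty list of pairs.
\For{$i=K$ to $n$}
\State Let $\Lambda_i$ be the $\min\{i,\lceil\sqrt n\rceil+2K\}$ indices $h\le i$ with largest $\cos(\bx_h,\bx_i)$.
\For{$j\in\Lambda_i\setminus\{i\}$}
\State Let $T$ be the $K$ indices $h\in\Lambda_i$ with largest $\cos(\bx_h,\bx_i+\bx_j)$.
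\State Let $\mathcal P_T$ be the stored pairs that are current labels of members of $T$.
\If{$T$ is admissible and $\ell(\hat\bmu_T;\bmu,s)=0$ for all $(\bmu,s)\in\mathcal P_T$}
\State Store $(\hat\bmu_T,\hat s_T)$ and update the current labels of $\bx_1,\dots,\bx_n$.
\EndIf
\EndFor
\EndFor
\State {\bf Output:} the stored pairs and the current labels of $\bx_1,\dots,\bx_N$.
\end{algorithmic}
\end{algorithm}

The restriction $h\le i$ matters. In logarithmic dimension, nearest neighbors within a large cluster give biased estimates of its mean and variance. The sequential search finds each cluster among its first $2K$ points, before this bias can arise.

\subsection{Theoretical Guarantees}
The following notation is used throughout, with natural logarithms.
\begin{itemize}
\item $\sigma$: an upper bound on the $\sigma_k$, with $v=\sigma^2$ and $v_k=\sigma_k^2$
\item $I(t)=(t-1-\log t)/2$: the chi-square rate function
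\item $d=1-u+uv$ and $b=u(1-u)/d$, for $u\in[0,1]$
\item $D(u,t)=\frac12\log(d/v^u)+\frac12bt$
\item $E(u,\lambda)=\frac12\log(d/v^u)+\frac\lambda2\log(1+b/\lambda)$
\item $G_k(\bx)=G(\bx;\bmu_k,v_k)$, $\ t_k=\|\bmu_k\|^2/p$, and $R=(\log n)/p$
\end{itemize}
The threshold dimension is
\begin{equation}\label{eq:pstar}
p^*(N,m)=\inf_{0<u<1,\ \lambda\ge1}\ \frac{\log N+(\lambda-1+u)\log m}{E(u,\lambda)}.
\end{equation}
It depends on $\sigma$ through $E$. By Lemma \ref{lem:pstar}, it is at most $13.1\log N$ whenever $\sigma\le1$ and $m\le N$.

\begin{assumption}\label{ass}
For all $k=1,\dots,m$, $\ 0<\sigma_k\le\sigma\le1$ and $w_k\ge a/m$, where $a>0$.
\end{assumption}

\begin{theorem}\label{thm:up}
For $\sigma\in(0,1]$ and $\epsilon\in(0,1)$ there are $c,C,K_0>0$, depending only on $\sigma$ and $\epsilon$, with the following property. Suppose that Assumption \ref{ass} holds, $K_0\le K\le\sqrt p$, $\max\{m,2K\}\le n\le N$, and
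\[
p\ge(1+\epsilon)\,p^*(N,n).
\]
Then SeqRLM stores exactly $m$ pairs and has $100\%$ accuracy with probability at least
\[
1-Ce^{-cp}-m\,(1+1/\epsilon)^{2K}\exp\Big\{-\frac{na}{(1+\epsilon)m}\Big\}.
\]
\end{theorem}

The inputs $n$ and $K$ can be chosen without knowing $\sigma$, and in such a way that $p^*(N,m)$ takes the place of $p^*(N,n)$. In the asymptotic statements below, $\sigma,a$ and $\epsilon\in(0,1)$ are fixed, while $m$, $p$, the weights and the $\sigma_k$ may vary with $N$.

\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold, and take $K=\lfloor(\log N)^{1/4}\rfloor$ and $n=\lceil(1+\epsilon)\frac ma\log N\rceil$. If $n\le N$ and $p\ge(1+\epsilon)p^*(N,m)$, then SeqRLM has $100\%$ accuracy with probability tending to $1$ as $N\to\infty$.
\end{corollary}

For large $N$, the condition $n\le N$ follows from $N\ge(1+2\epsilon)\frac ma\log m$. Up to the factor $1+2\epsilon$, this is the sample size that \eqref{eq:old} requires. The next theorem shows that the condition on $p$ cannot be improved.

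\begin{theorem}\label{thm:low}
Let $m\le N$, let $\sigma_k=\sigma\le1$ and $w_k\ge a/m$ for all $k\ge1$, and let $w_{-1}\ge a'$ for a fixed $a'>0$. If $p\le(1-\epsilon)p^*(N,m)$, then for every estimator the probability of $100\%$ accuracy tends to $0$ as $N\to\infty$. This holds even if the estimator is given the centers, variances and weights.
\end{theorem}

\begin{proposition}\label{prop:scrlm}
In the model of Theorem \ref{thm:low}, let $m\le n=N^{o(1)}$. There is $c_0>0$, depending only on $\sigma$, such that if $p\le(1+c_0)p^*(N,m)$, then the probability that SCRLM has $100\%$ accuracy tends to $0$, however its bandwidth is chosen.
\end{proposition}

These four results are proved in Appendix \ref{sec:D}.

\subsection{Computational Complexity}
Suppose $K^4\le n$, as in Corollary \ref{cor}. With linear-time selection, all the lists $\Lambda_i$ take $O(n^2p)$ operations. There are $O(n^{3/2})$ candidates, each taking $O(\sqrt n\,p)$ operations to form and $O(K^2p)$ to test. If $m$ pairs are stored, the label updates and the output take $O(Nmp)$. The total is therefore $O(n^2p+Nmp)$, compared with $O(nNp+Nmp)$ for SCRLM.

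For the $n$ of Corollary \ref{cor}, the total is $O(mpN+m^2p\log^2N)$. This is $O(mpN)$ when $m\le N/\log^2N$. Otherwise $\log N\sim\log m$, and $n\le N$ gives $O(mpN\log m)$, the bound of \citet{zgb}.

\section{Numerical Comparison of the Bounds}
\label{sec:num}
The threshold is nondecreasing in $m$. At the two extremes, \eqref{eq:pstar} and Lemma \ref{lem:pstar} give
\[
\frac{p^*(N,1)}{\log N}=\frac1{\max_uD(u,1)},\qquad
\frac{p^*(N,N)}{\log N}=\min_{0<u<1}\frac{2(1+u)}{\log(1-u^2+uv)-u\log v}.
\]
These are also the limits of $p^*(N,m)/\log N$ for $m=N^{o(1)}$ and $m=N^{1-o(1)}$. Table \ref{tab} evaluates them. The value $\sigma=0.25$ is the one used in the simulations of \citet{zgb}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
$\sigma$ & 0.25 & 0.5 & 0.75 & 1\\ \hline
Requirement of \eqref{eq:old} & 256 & 256 & 256 & not covered\\ \hline
Threshold for $m=N^{o(1)}$ & 1.3 & 3.0 & 5.4 & 8.0\\ \hline
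Threshold for $m=N^{1-o(1)}$ & 2.5 & 5.3 & 9.4 & 13.0\\ \hline
\end{tabular}
\caption{Dimension divided by $\log N$ as $N\to\infty$. The entries are rounded values of the formulas, not simulation results.}
\label{tab}
\end{table}

\section{Conclusion}
\label{sec:conc}
In the GMM with outliers, exact recovery becomes possible at dimension $p^*(N,m)$. The threshold is set by the confusion between positives and negatives. It is the same whether or not the parameters are known, and it is attained within the running time of SCRLM without a bandwidth.

There are two limitations. First, the constants $C$ and $K_0$ are large and have not been optimized. Theorem \ref{thm:up} therefore does not supersede \eqref{eq:old} as a numerical bound for moderate $N$, and no claim is made about real data. Second, the threshold is sharp for the class in Assumption \ref{ass} as a whole. A particular mixture with very few outliers, or with most variances well below $\sigma^2$, may be recoverable in a smaller dimension. Practical constants and thresholds for such mixtures are left for future work.

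\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIALS}\end{center}
Appendix \ref{sec:A} collects Gaussian estimates and properties of $p^*$. Appendix \ref{sec:B} analyzes the candidate sets, Appendix \ref{sec:C} bounds the loss, and Appendix \ref{sec:D} proves the main results.

\appendix
\section{Preliminaries}
\label{sec:A}
Let $f_k$ and $\phi$ be the densities of $\N(\bmu_k,v_kI_p)$ and $\N(\mathbf 0,I_p)$. Recall that for $\delta\le1$ the unit sphere of $\mathbb R^q$ has a $\delta$-net with at most $(1+2/\delta)^q$ points. The first lemma collects standard estimates.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(a)] $\PP(\chi^2_p\ge tp)\le e^{-pI(t)}$ for $t\ge1$, and $\PP(\chi^2_p\le tp)\le e^{-pI(t)}$ for $0<t\le1$. Hence $\PP(I(t_k)\ge y)\le2e^{-py}$.
\item[(b)] If $p\ge2$, $\bx$ has a uniformly distributed direction, $\be\ne\mathbf 0$ is fixed and $0\le\beta\le1$, then $\PP(\cos(\bx,\be)\ge\beta)\le(1-\beta^2)^{(p-1)/2}$.
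\item[(c)] If $Z$ is a $p\times q$ matrix of independent standard Gaussians, then
\[\PP(\|Z^TZ/p-\Id\|_F>A)\le5^{q^2}e^{-(A-1)p/8}.\]
\item[(d)] Let $v_j,v_k\le v\le1$ and $u\in[0,1]$. Then $\int f_k^{1-u}\phi^u\le e^{-pD(u,t_k)}$, with equality if $v_k=v$. Also $\int\sqrt{f_jf_k}\le\exp\{-\|\bmu_j-\bmu_k\|^2/(8v)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Chernoff's bound.

For (b), the cosine has density proportional to $(1-x^2)^{(p-3)/2}$. In its integral over $[\beta,1]$, substitute $1-x^2=(1-\beta^2)(1-y^2)$ and use $y\le x$.

For (c), let $B$ be symmetric with $\|B\|_F=1$. Diagonalizing $B$ and using $\EE e^{\theta(\chi_1^2-1)}\le e^{2\theta^2}$ for $|\theta|\le1/4$ gives $\EE\exp\{\langle B,Z^TZ-p\,\Id\rangle/4\}\le e^{p/8}$. Apply Markov's inequality at level $Ap/2$ to each $B$ in a $1/2$-net.

For (d), put $d_k=1-u+uv_k$. Completing squares shows that the two integrals equal
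\[
\Big(\frac{v_k^u}{d_k}\Big)^{p/2}e^{-u(1-u)\|\bmu_k\|^2/(2d_k)}
\quad\text{and}\quad
\Big(\frac{2\sigma_j\sigma_k}{v_j+v_k}\Big)^{p/2}e^{-\|\bmu_j-\bmu_k\|^2/(4v_j+4v_k)}.
\]
Both $d_k$ and $v_k^u/d_k$ are nondecreasing in $v_k\in(0,1]$, and $2\sigma_j\sigma_k\le v_j+v_k$.
\end{proof}

To study the threshold, define
\[
\psi(u,v)=2E(u,1)=\log(1-u^2+uv)-u\log v,\qquad
\omega(v)=\max_{0\le u\le1}\frac{2\psi(u,v)}{1+u}.
\]
Note that $d\ge v^u$, $0\le b\le1$, and $E(u,\lambda)$ increases to $D(u,1)$ as $\lambda\to\infty$.

\begin{lemma}[Properties of the threshold]\label{lem:pstar}
Let $N\ge2$ and $1\le n\le N$.
\begin{enumerate}
\item[(a)] $p^*(N,n)\le13.1\log N$.
\item[(b)] $p^*(N,n)\ge p^*(n,n)=4(\log n)/\omega(v)$.
\item[(c)] $p^*(N,n)\ge2\log(Nn)/\log(1+\frac1{2v})$.
\item[(d)] Restricting \eqref{eq:pstar} to $\lambda\le\lambda_0$ increases the infimum by a factor of at most $(1-\frac1{2\lambda_0})^{-1}$. If $m\le n$ and $\log(n/m)=o(\log N)$, then $p^*(N,n)/p^*(N,m)\to1$.
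\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $\psi$ is nonincreasing in $v\le1$, because $1-u^2+uv\ge v$. Taking $u=0.4$ and $\lambda=1$ gives $p^*(N,n)\le(2.8/\log1.24)\log N$.

(b) The function $E$ is concave in $\lambda$. Since $b/(1+b)\ge\frac12\log(1+b)$,
\[
\partial_\lambda E(u,1)=\tfrac12\Big(\log(1+b)-\frac b{1+b}\Big)\le\tfrac14\log(1+b)\le\frac{E(u,1)}{1+u}.
\]
Hence $E(u,\lambda)/(\lambda+u)\le E(u,1)/(1+u)$, and $\lambda=1$ is optimal for $p^*(n,n)$. Monotonicity in $N$ is clear.

(c) The numerator of $p^*(N,n)$ is at least $\log N+u\log n\ge\frac{1+u}2\log(Nn)$, and $E(u,\lambda)\le D(u,1)$. It is thus enough to show that
\[
\Delta(v)=\frac{1+u}2\log\Big(1+\frac1{2v}\Big)-2D(u,1)\ge0.
\]
At $v=1$, $\Delta\ge0.2(1+u)-u(1-u)=(u-0.4)^2+0.04$. With $\bar u=1-u$, differentiation gives
\[
-v\Delta'(v)=\frac{1+u}{2(1+2v)}-\frac{u\bar u[\bar u(1-v)+uv(2-v)]}{d^2}
=\frac{\bar u^3+uv^2(4\bar u^2-5u\bar u+2u^2)+4u^2\bar uv^3}{2(1+2v)d^2}.
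\]
The quadratic form in parentheses is positive definite. So $\Delta$ is nonincreasing, and $\Delta(v)\ge\Delta(1)>0$.

(d) Since $\lambda_0\log(1+b/\lambda_0)\ge b(1-\frac1{2\lambda_0})$, we have $E(u,\lambda_0)\ge(1-\frac1{2\lambda_0})E(u,\lambda)$ for all $\lambda$. Lowering $\lambda$ to $\lambda_0$ does not increase the numerator, which proves the first claim. For $\lambda\le\lambda_0$, replacing $m$ by $n$ multiplies the numerator by at most $1+\lambda_0\log(n/m)/\log N$. Let $N\to\infty$ and then $\lambda_0\to\infty$.
\end{proof}

Consider a cluster with variance $v$ and $t_k=t$. The typical cosine between one of its points and the mean of $q$ others is $t/\sqrt{(t+v)(t+v/q)}$. One minus its square equals $1/g_q(t/v)$, where
\[
g_1(\xi)=\frac{(1+\xi)^2}{1+2\xi},\qquad g_2(\xi)=\frac{(1+\xi)(1+2\xi)}{1+3\xi}.
\]
The next inequality is the reason that seed pairs and lists of length about $\sqrt n$ suffice all the way down to the threshold.

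\begin{lemma}\label{lem:angle}
For $0<v\le1$, $t>0$ and $q\in\{1,2\}$,
\[
2I(t)+\log g_q(t/v)\ge\frac{q+2}4\,\omega(v)+0.005q.
\]
\end{lemma}
\begin{proof}
Both sides will be compared with functions that are piecewise linear in $y=\log(1/v)$.

\emph{The right side.} The function $\psi(\cdot,v)$ is concave, so it lies below its tangent line $\tau$ at any $u_0$. Since $\tau(u)/(1+u)$ is monotone, $\omega(v)\le\max\{2\tau(0),\tau(1)\}$. This gives the following bounds.
\[
\begin{array}{c|c|c|c|c}
v&u_0&\psi(u_0,v)&\partial_u\psi(u_0,v)&\omega(v)\le\\ \hline
1&0.40&0.21511&0.16129&0.312\\
1/4&0.55&0.58214&0.36833&0.760\\
1/64&0.70&2.25909&1.50141&2.710
\end{array}
\]
Next, $\psi=\log\big((1-u^2)e^{uy}+ue^{(u-1)y}\big)$ is convex in $y$ with slope at most $u$. Hence $\omega$ is convex in $y$ with slope at most $1$. It lies below the chords through the three tabulated bounds, and for $v\le1/64$ below the line of slope $1$ through the last one.

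\emph{The left side.} The derivatives of $\log g_q$ with respect to $\log\xi$ are
\[
\theta_1(\xi)=\frac{2\xi}{1+\xi}\cdot\frac{\xi}{1+2\xi},\qquad
\theta_2(\xi)=\frac{2\xi}{1+2\xi}\cdot\frac\xi{1+3\xi}\cdot\frac{2+3\xi}{1+\xi}.
\]
Every factor is increasing. So for any $\xi_0$, with $\theta=\theta_q(\xi_0)\in(0,1)$, we have $\log g_q(\xi)\ge\log g_q(\xi_0)+\theta\log(\xi/\xi_0)$. The minimum of $2I(t)+\theta\log t$ is at $t=1-\theta$. Therefore
\[
2I(t)+\log g_q(t/v)\ge\kappa+\theta y,\qquad
\kappa=\log g_q(\xi_0)-\theta\log\xi_0-\theta-(1-\theta)\log(1-\theta).
\]
In addition, $g_2(\xi)\ge2\xi/3$ gives such a bound with $\theta=1$ and $\kappa=\log(2/3)-1$. The last three columns below compare $\kappa+\theta y$, rounded down, with the bound for the right side, rounded up.
{\small\[
\begin{array}{c|c|c|c|c|c|c}
q&\xi_0&\theta&\kappa\ge&v=1&v=1/4&v=1/64\\ \hline
1&3/4&9/35&0.2405&0.240>0.239&0.596>0.575&\\
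1&5&25/33&-0.4478&&0.602>0.575&2.702>2.038\\
2&3/4&153/455&0.3297&0.329>0.322&0.795>0.770&\\
2&3&99/140&-0.0948&&0.885>0.770&2.846>2.720\\
2&-&1&-1.4055&&&2.753>2.720
\end{array}
\]}
By linearity in $y$, the lemma holds for $v\in[1/64,1]$. For $v<1/64$, use the second and fifth rows, whose slopes are at least $(q+2)/4$.
\end{proof}

\section{Proofs of Key Lemmas and Propositions}
\label{sec:B}
In Appendices \ref{sec:B} and \ref{sec:C}, the hypotheses of Theorem \ref{thm:up} are in force. The constants $c,C>0$ depend only on $\sigma,\epsilon$ and may change from line to line. ``With high probability'' means with probability at least $1-Ce^{-cp}$. By Lemma \ref{lem:pstar}(b,c),
\begin{equation}\label{eq:R}
4R\le\omega(v),\qquad \log N\le Cp.
\end{equation}
In this appendix we condition on the labels, and assume that every cluster has at least $2K$ members in $\{1,\dots,n\}$. Let $F_k$ be the first $2K$ members of cluster $k$. Let $Z_k$ be the matrix with columns $\bmu_k$ and $\bz_h$, $h\in F_k$.

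\begin{lemma}[Concentration and separation]\label{lem:reg}
There is a constant $A\ge1$ such that, with high probability, the following hold for all $k$.
\begin{enumerate}
\item[(a)] All observations and centers have squared norm at most $Ap$.
\item[(b)] $\|\bx_i-\bmu_k\|^2\le Av_kp$ whenever $l_i=k$.
\item[(c)] $\|\bx-\bmu_k\|^2\ge p/A$ if $\bx$ is another center or an observation outside cluster $k$.
\item[(d)] $\|Z_k^TZ_k/p-\Id\|_F\le A$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vectors in (a), (b) and (c) are centered isotropic Gaussians, with coordinate variances at most $2$, equal to $v_k$, and at least $2$, respectively. By \eqref{eq:R} there are at most $e^{Cp}$ conditions, and $(2K+1)^2\le9p$. Apply Lemma \ref{lem:gauss}(a,c) and a union bound, with $A$ large.
\end{proof}

Call $(\bmu',s')$ \emph{$\eta$-close} to $(\bmu,s)$ if $\|\bmu'-\bmu\|\le\eta\sqrt{sp}$ and $|s'/s-1|\le\eta$.

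\begin{lemma}[Subsets inherit the mean and variance]\label{lem:sub}
Suppose $\|\Gamma_V(\bmu,s)-\Id\|_F\le B$ with $B\ge1$. For every nonempty $U\subset V$, the pair $(\hat\bmu_U,\hat s_U)$ is $3B|U|^{-1/2}$-close to $(\bmu,s)$.
\end{lemma}
\begin{proof}
The matrix $M=\Gamma_U(\bmu,s)$ also satisfies $\|M-\Id\|_F\le B$. Hence
\[
\frac{\|\hat\bmu_U-\bmu\|^2}{ps}=\frac{\mathbf 1^TM\mathbf 1}{|U|^2}\le\frac{1+B}{|U|},
\qquad
\Big|\frac{\operatorname{tr}M}{|U|}-1\Big|\le\frac B{\sqrt{|U|}}.
\]
The claim follows from $\hat s_U/s=\operatorname{tr}M/|U|-\mathbf 1^TM\mathbf 1/|U|^2$.
\end{proof}

The candidates and their admissibility do not depend on the stored list. The next two propositions concern only these candidates.

\begin{proposition}\label{prop:sound}
There is a constant $J$ such that, if $K_0\ge2J$, then with high probability every admissible candidate has at least $K/J$ members in a single cluster.
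\end{proposition}
\begin{proof}
Regard each cluster, and each individual negative, as a source. Observations from distinct sources are independent and have uniform directions. Take a $\delta$-net of the unit sphere with $\delta=0.001n^{-2/p}<r$. By \eqref{eq:R} it has at most $C^p$ points.

Suppose that $J$ subsample points from distinct sources have cosine at least $r$ with some vector. Then they have cosine at least $r-\delta$ with some net point, and $1-(r-\delta)^2\le0.997n^{-2/p}$. By Lemma \ref{lem:gauss}(b), this has probability at most
\[
C^p\big[n\,(0.997n^{-2/p})^{(p-1)/2}\big]^J=C^p\big[e^R\,0.997^{(p-1)/2}\big]^J,
\]
which is $O(e^{-p})$ for a large constant $J$. Outside this event, every admissible candidate meets fewer than $J$ sources. One source then supplies at least $K/J\ge2$ members, so it is a cluster.
\end{proof}

\begin{proposition}\label{prop:complete}
If $K_0$ is large enough, then with high probability, for every $k$ there is a round $i_k\in F_k$ in which Algorithm \ref{alg} forms an admissible candidate $T\subset F_k$.
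\end{proposition}
\begin{proof}
Let $\mathcal T=\{t>0:I(t)\le R+0.001\}$. By Lemma \ref{lem:gauss}(a) and $m\le e^{Rp}$, all $t_k$ lie in $\mathcal T$ with high probability. By \eqref{eq:R}, $\mathcal T$ lies in a compact subset of $(0,\infty)$ that depends only on $\sigma$. By uniform continuity, there is a constant $\zeta>0$ for which
\[
\beta_q(t)=\frac{t-3\zeta}{\sqrt{(t+v+3\zeta)(t+v/q+3\zeta)}},\qquad q=1,2,
\]
is positive on $\mathcal T$ and satisfies $c\le1-\beta_q(t)^2\le e^{0.002}/g_q(t/v)$ there. Lemma \ref{lem:angle} and \eqref{eq:R} give
\begin{equation}\label{eq:beta}
1-\beta_q(t)^2\le\exp\{2I(t)-(q+2)R-0.005q+0.002\},\qquad t\in\mathcal T.
\end{equation}
In particular $1-\beta_2(t)^2\le e^{-2R-0.006}\le0.995n^{-2/p}$, so $\beta_2(t)\ge r$.

\emph{Step 1: few outside points have large cosines.} A point outside cluster $k$ has a uniform direction and is independent of $Z_k$. Lemma \ref{lem:gauss}(a) gives
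\[
\EE\big[e^{pI(t_k)};\,t_k\in\mathcal T\big]\le1+\int_0^{R+0.001}pe^{py}\cdot2e^{-py}\,dy\le Cp.
\]
Let $l_h\ne k$ and let $\be$ be a nonzero function of $Z_k$. Lemma \ref{lem:gauss}(b), \eqref{eq:beta} and $1-\beta_q^2\ge c$ now yield
\[
\PP\big(t_k\in\mathcal T,\ \cos(\bx_h,\be)\ge\beta_q(t_k)\big)\le Cp\,e^{-0.0015p}\,n^{-(q+2)/2}.
\]
Sum over the at most $n^2$ pairs $(k,h)$ with $h\le n$, and over the at most $4K^2\le4p$ seeds or seed pairs in $F_k$. By Markov's inequality, with high probability the following hold for all $k$ and all distinct $i,j\in F_k$:
\begin{enumerate}
\item[(i)] at most $\sqrt n$ subsample points outside cluster $k$ have cosine at least $\beta_1(t_k)$ with $\bx_i$;
\item[(ii)] no subsample point outside cluster $k$ has cosine at least $\beta_2(t_k)$ with $\bx_i+\bx_j$.
\end{enumerate}

\emph{Step 2: many inside points have large cosines.} By Lemma \ref{lem:reg}(d), at most $A^2/\zeta^2$ entries of $Z_k^TZ_k/p-\Id$ exceed $\zeta$ in absolute value. For each such entry that involves a noise vector, delete the index of one such vector from $F_k$. If $K\ge A^2/\zeta^2$, a set $F_k'$ of at least $K$ indices remains, and
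\[
\big|\langle\bx_h,\bx_{h'}\rangle/p-t_k-v_k1_{\{h=h'\}}\big|\le3\zeta,\qquad h,h'\in F_k'.
\]
Let $i=i_k=\max F_k'\ge K$ and pick $j\in F_k'\setminus\{i\}$. Since $v_k\le v$, every $h\in F_k'$ satisfies $\cos(\bx_h,\bx_i)\ge\beta_1(t_k)$ and $\cos(\bx_h,\bx_i+\bx_j)\ge\beta_2(t_k)$.

All members of cluster $k$ up to index $i$ lie in $F_k$. By (i), at most $\sqrt n+2K$ indices $h\le i$ have $\cos(\bx_h,\bx_i)\ge\beta_1(t_k)$, so $F_k'\subset\Lambda_i$. Consequently every member of the candidate $T$ formed from $(i,j)$ has cosine at least $\beta_2(t_k)\ge r$ with $\bx_i+\bx_j$. Thus $T$ passes the first test in \eqref{eq:adm}, and $T\subset F_k$ by (ii).

\emph{Step 3: the second test.} Let $M=\Gamma_T(\bmu_k,v_k)$ and $P=\Id-\mathbf 1\mathbf 1^T/K$. Then $\|M-\Id\|_F\le A$ and $\Gamma_T(\hat\bmu_T,\hat s_T)=(v_k/\hat s_T)PMP$. For large $K$, Lemma \ref{lem:sub} gives $|v_k/\hat s_T-1|\le6A/\sqrt K\le1$. Hence
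\[
\|\Gamma_T(\hat\bmu_T,\hat s_T)-\Id\|_F\le2\|P(M-\Id)P\|_F+\frac{6A}{\sqrt K}\|P\|_F+\|P-\Id\|_F\le8A+1,
\]
which is at most $K^{1/4}$ when $K_0$ is large.
\end{proof}

\section{Proofs of Loss Bounds}
\label{sec:C}
We first show that the true parameters label every observation correctly with a margin. The labels are now random again. Put $\gamma=\epsilon/320$.

\begin{proposition}\label{prop:margin}
With high probability, the following hold for all $k$.
\begin{enumerate}
\item[(a)] $G_k(\bx_i)>\log n+2\gamma p$ whenever $l_i=k$.
\item[(b)] $G_k(\bx)<\log n-2\gamma p$ if $\bx$ is a negative or a center $\bmu_j$ with $j\ne k$.
\item[(c)] $G_k(\bx_i)>G_j(\bx_i)+2\gamma p$ whenever $l_i=k$ and $j$ is another cluster.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma \ref{lem:pstar}(d), there are $u$ and $\lambda\le2/\epsilon$ for which the ratio defining $p^*(N,n)$ is at most $(1+\epsilon/2)p^*(N,n)$. Lemma \ref{lem:pstar}(a) then gives $E(u,\lambda)\ge1/20$, and
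\begin{equation}\label{eq:slack}
\log N+(\lambda-1+u)\log n-pE(u,\lambda)\le-\tfrac\epsilon4\,pE(u,\lambda)\le-4\gamma p.
\end{equation}

Condition on $\bmu_k$. Both $\int e^{-uG_k}f_k$ and $\int e^{(1-u)G_k}\phi$ equal $\int f_k^{1-u}\phi^u$. There are at most $2N$ negatives and other centers, each with density $\phi$. By Markov's inequality and Lemma \ref{lem:gauss}(d), the conditional probability that (a) or (b) fails for $k$ is at most
\[
W_k=Nn^u(w_k+2/n)\,e^{2\gamma p-pD(u,t_k)}.
\]
Being a probability, it is also at most $W_k^{1/\lambda}$. The chi-square moment generating function gives $\EE e^{-pD(u,t_k)/\lambda}=e^{-pE(u,\lambda)/\lambda}$. By concavity and $m\le n$, $\sum_k(w_k+2/n)^{1/\lambda}\le3n^{1-1/\lambda}$. Together with \eqref{eq:slack},
\[
\sum_k\EE W_k^{1/\lambda}\le3\exp\Big\{\frac{\log N+(\lambda-1+u)\log n+2\gamma p-pE(u,\lambda)}\lambda\Big\}\le3e^{-\epsilon\gamma p}.
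\]

For (c), apply Markov's inequality to $e^{(G_j-G_k)/2}$ and use Lemma \ref{lem:gauss}(d). Since $\|\bmu_j-\bmu_k\|^2\sim2\chi_p^2$, the probability of any failure is at most
\[
Nm\,e^{\gamma p}\,\EE e^{-\chi_p^2/(4v)}\le Nn\,e^{\gamma p}\Big(1+\frac1{2v}\Big)^{-p/2}\le e^{\gamma p-\epsilon p/10}.
\]
The last step uses Lemma \ref{lem:pstar}(c) and $\frac12\log\frac32>0.2$.
\end{proof}

Next, these margins survive small relative errors in the parameters, however small $v_k$ may be.

\begin{lemma}\label{lem:stab}
There is $\eta\in(0,1)$, depending only on $A$ and $\gamma$, with the following property. Let $(\hat\bmu,\hat s)$ be $\eta$-close to $(\bmu_k,v_k)$, write $\hat G=G(\cdot\,;\hat\bmu,\hat s)$, and let $\|\bx\|^2\le Ap$.
\begin{enumerate}
\item[(a)] If $\|\bx-\bmu_k\|^2\le Av_kp$ and $\|\bx'-\bx\|\le\eta\sqrt{v_kp}$, then $\hat G(\bx')\ge G_k(\bx)-\gamma p$.
\item[(b)] If $\|\bx-\bmu_k\|^2\ge p/A$ and $\|\bx'-\bx\|\le\eta\sqrt p$, then $\hat G(\bx')\le\max\{G_k(\bx)+\gamma p,\,0\}$.
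\end{enumerate}
\end{lemma}
\begin{proof}
Let $y=\|\bx-\bmu_k\|^2/(v_kp)$ and take $\eta\le1/(2\sqrt A)$. In both cases, $|\|\bx'\|^2-\|\bx\|^2|$ and $p|\log(\hat s/v_k)|$ are at most $C\eta p$.

In case (a), $y\le A$, so $\|\bx'-\hat\bmu\|^2/(\hat sp)\le(\sqrt y+2\eta)^2/(1-\eta)\le y+C\eta$. This proves (a) for small $\eta$.

In case (b), $\|\bx'-\hat\bmu\|\ge(1-2\eta\sqrt A)\|\bx-\bmu_k\|$, and hence
\[
\hat G(\bx')\le G_k(\bx)+C\eta(1+y)p.
\]
Also $1/v_k\le Ay$, so $2G_k(\bx)/p\le A-y+\log(Ay)$. If $C\eta\le1/4$, it follows that $\hat G(\bx')\le0$ for all $y$ above some $y_0=y_0(A)$. For $y\le y_0$, it suffices that $C\eta(1+y_0)\le\gamma$.
\end{proof}

\section{Proofs of the Main Results}
\label{sec:D}
\begin{proof}[Proof of Theorem \ref{thm:up}]
Let $n_k$ be the number of subsample points in cluster $k$. Markov's inequality for $(1+1/\epsilon)^{-n_k}$ gives
\[
\PP(n_k<2K)\le(1+1/\epsilon)^{2K}\Big(1-\frac{w_k}{1+\epsilon}\Big)^n.
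\]
The sum over $k$ is at most the last term in the theorem. It remains to prove that the algorithm succeeds when all $n_k\ge2K$ and the conclusions of Lemma \ref{lem:reg} and Propositions \ref{prop:sound}--\ref{prop:margin} hold. Put $\eta'=\eta/(3A)$, and enlarge $K_0$ so that $3\sqrt JK^{-1/4}\le\eta'$ and $3A\sqrt{J/K}\le\eta'$.

We prove two invariants by induction over the candidates.
\begin{enumerate}
\item[(I1)] The stored pairs correspond to distinct clusters, called \emph{found}, and each is $\eta$-close to the parameters of its cluster.
\item[(I2)] Once round $i_k$ has ended, cluster $k$ has been found.
\end{enumerate}

First observe what (I1) implies for the labels. Let $\hat G_k$ be the function $G$ for the pair of a found cluster $k$, and let $\bx$ be an observation from that cluster. For every other found cluster $j$, Lemmas \ref{lem:reg} and \ref{lem:stab} and Proposition \ref{prop:margin} give
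\[
\hat G_k(\bx)\ge G_k(\bx)-\gamma p>\max\{\log n,\ G_j(\bx)+\gamma p\}\ge\hat G_j(\bx).
\]
The bound $\hat G_k(\bx)>\log n$ also holds if there is no such $j$. For a negative $\bx$, the same results give $\hat G_j(\bx)\le\log n$ for all found $j$. Thus all negatives and all members of found clusters have correct current labels.

Now let $T$ be an admissible candidate in round $i$. By Proposition \ref{prop:sound}, some $U\subset T$ with $|U|\ge K/J$ lies in a single cluster $k$. By \eqref{eq:adm} and Lemma \ref{lem:sub}, $(\hat\bmu_U,\hat s_U)$ is $\eta'$-close to $(\hat\bmu_T,\hat s_T)$.

\emph{Case 1: cluster $k$ has been found.} Its pair is the current label of the members of $U$, so it belongs to $\mathcal P_T$. Since $v_k\le1$, $G_k$ is concave, and Proposition \ref{prop:margin}(a) gives $G_k(\hat\bmu_U)>\log n+2\gamma p$. By Lemma \ref{lem:reg} and convexity,
\[
\|\hat\bmu_U\|^2\le Ap,\qquad \|\hat\bmu_U-\bmu_k\|^2\le Av_kp,\qquad \hat s_U\le Av_k.
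\]
Hence $\hat s_T\le2Av_k$ and $\|\hat\bmu_T-\hat\bmu_U\|\le\eta\sqrt{v_kp}$. Lemma \ref{lem:stab}(a), with $\bx=\hat\bmu_U$ and $\bx'=\hat\bmu_T$, gives $\hat G_k(\hat\bmu_T)>\log n$. The candidate is therefore not stored.

\emph{Case 2: cluster $k$ has not been found.} By (I2), $i\le i_k$, so $U\subset F_k$. By Lemmas \ref{lem:reg}(d) and \ref{lem:sub}, $(\hat\bmu_U,\hat s_U)$ is also $\eta'$-close to $(\bmu_k,v_k)$. Since $\eta'\le1/3$, the pair $(\hat\bmu_T,\hat s_T)$ is $3\eta'$-close, and hence $\eta$-close, to $(\bmu_k,v_k)$. For each found cluster $j$, apply Lemma \ref{lem:stab}(b) with $\bx=\bmu_k$ and $\bx'=\hat\bmu_T$. With Proposition \ref{prop:margin}(b), it gives $\hat G_j(\hat\bmu_T)\le\log n$. The candidate is therefore stored, and $k$ becomes found.

Both cases preserve (I1). In round $i_k$, Proposition \ref{prop:complete} supplies an admissible $T\subset F_k$. By Case 2, cluster $k$ is found then at the latest, which proves (I2). At the end all $m$ clusters have been found, so all $N$ labels are correct.
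\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $\log(n/m)=O(\log\log N)$, Lemma \ref{lem:pstar}(d) gives $p\ge(1+\epsilon/2)p^*(N,n)$ for large $N$. Lemma \ref{lem:pstar}(c) gives $p\ge c\log N$, so the conditions on $K$ eventually hold. Apply Theorem \ref{thm:up} with $\epsilon/2$. The failure probability is at most $Ce^{-cp}+e^{O(K)}N^{1-(1+\epsilon)/(1+\epsilon/2)}$, which tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
An estimator may ignore coordinates, so we can assume $p=\lfloor(1-\epsilon)p^*(N,m)\rfloor\asymp\log N$. It suffices to treat subsequences along which $(\log N)/p\to\nu\in(0,\infty)$ and $(\log m)/p\to\varrho$, and $m$ is either constant or tends to infinity. By \eqref{eq:pstar},
\begin{equation}\label{eq:below}
E(u,\lambda)-(\lambda-1+u)\varrho\le(1-\epsilon)\nu\qquad\text{for all } u\in[0,1],\ \lambda\ge1.
\end{equation}

\emph{Step 1: the norm of the centers that cause errors.} Let $\mathcal T_0=\{t\in(0,1]:I(t)\le\varrho\}$. We claim that for each $u\in[0,1]$ some $t\in\mathcal T_0$ satisfies
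\begin{equation}\label{eq:saddle}
I(t)+D(u,t)-u\varrho\le(1-\epsilon)\nu.
\end{equation}
Put $t(\lambda)=1/(1+b/\lambda)$, so that $E(u,\lambda)=D(u,t(\lambda))+\lambda I(t(\lambda))$. If $I(t(1))\le\varrho$, use \eqref{eq:below} with $\lambda=1$. If $I(t(1))>\varrho>0$, use it with the $\lambda$ for which $I(t(\lambda))=\varrho$. If $\varrho=0$, take $t=1$ and let $\lambda\to\infty$. This proves the claim.

For $Z\sim\N(0,1)$, let $Y=\frac12[(\sqrt t+\sigma Z)^2-Z^2-\log v]$. By Lemma \ref{lem:gauss}(d), $D(u,t)=-\log\EE e^{-uY}$ on $[0,1]$, which is concave in $u$. The left side of \eqref{eq:saddle} is thus continuous, convex in $t$ and concave in $u$ on a product of compact intervals. By the minimax theorem, a single $t\in\mathcal T_0$ satisfies \eqref{eq:saddle} for all $u\in[0,1]$. Fix this $t$ and define
\[
H(y)=\sup_{u\ge0}\{-\log\EE e^{-uY}-uy\}.
\]
The convex function $\log\EE e^{-uY}$ vanishes at $0$ and $1$, so values $u>1$ do not contribute to $H(\varrho)$. Therefore
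\begin{equation}\label{eq:H}
I(t)+H(\varrho)\le(1-\epsilon)\nu.
\end{equation}

\emph{Step 2: the miss probability of such a cluster.} Cram\'er's theorem \citep[Section 2.2]{dz} states that the mean of $p$ independent copies of $Y$ is at most $y$ with probability $e^{-pH(y)+o(p)}$. Since $Y$ is unbounded below, the convex function $H$ is finite, and hence continuous. Choose $\delta>0$ with $H(\varrho-2\delta)<H(\varrho)+\epsilon\nu/2$.

Given $\bmu_k$, for $\bx\sim f_k$ the variable $G_k(\bx)/p$ has the law of
\[
\tfrac12\big[t_k+2\sigma\sqrt{t_k/p}\,z_1-(1-v)\|\bz\|^2/p-\log v\big],
\]
where $\bz\sim\N(\mathbf 0,I_p)$ has first coordinate $z_1$. For $t_k=t$, this is the law of the mean above. Fix $M$ with $M^2/2>H(\varrho-2\delta)$. There is $\delta'>0$ such that, on $\{|z_1|\le M\sqrt p\}$, replacing $t$ by any $t_k$ within $\delta'$ of it changes the expression by at most $\delta$. The complementary event has probability at most $2e^{-M^2p/2}$. So for large $N$,
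\begin{equation}\label{eq:miss}
\int f_k\,1\{G_k\le(\varrho-\delta)p\}\ge e^{-p(H(\varrho)+\epsilon\nu/2)}\qquad\text{whenever }|t_k-t|\le\delta'.
\end{equation}

\emph{Step 3: the number of such clusters.} Call a cluster \emph{seen} if it occurs among the first $\lceil N/2\rceil$ observations. Let $\mathcal K$ be the set of seen clusters with $w_k\le2/m$ and $|t_k-t|\le\delta'$. We show that, for a constant $c'>0$,
\begin{equation}\label{eq:count}
\PP\big(|\mathcal K|\ge c'me^{-pI(t)}\big)\to1.
\end{equation}
At least $m/2$ clusters have $w_k\le2/m$, and each is seen with probability at least $1-e^{-aN/(2m)}\ge1-e^{-a/2}$. The events $|t_k-t|\le\delta'$ are independent of each other and of the labels. Their probability tends to $1$ if $t=1$. If $t<1$, it is eventually at least $e^{-p(I(t)-c'')}$ for some $c''>0$, by Cram\'er's theorem and the strict monotonicity of $I$ on $(0,1]$.

If $m$ is constant, then $\varrho=0$ and $t=1$, and \eqref{eq:count} follows. If $m\to\infty$, then $\EE|\mathcal K|\ge2c'me^{-pI(t)}$, and $I(t)\le\varrho$ gives $\EE|\mathcal K|\to\infty$. The events of being seen are pairwise negatively correlated, because $1-w_j-w_k\le(1-w_j)(1-w_k)$. Hence $\operatorname{Var}|\mathcal K|\le\EE|\mathcal K|$, and Chebyshev's inequality gives \eqref{eq:count}.

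\emph{Step 4: conclusion.} Reveal all parameters and the first $\lceil N/2\rceil$ observations with their labels. Merge the unseen clusters into one class. An output with $100\%$ accuracy then determines the class of every remaining observation, with no ambiguity of names. The remaining observations and their classes are conditionally i.i.d. The conditional probability of success is thus at most $(1-\pi)^{\lfloor N/2\rfloor}$, where $\pi$ is the Bayes error for one observation.

The Bayes rule misclassifies a point of a seen cluster $k$ whenever $G_k(\bx)<\log(w_{-1}/w_k)$. For $k\in\mathcal K$ and large $N$, this level is at least $\log(a'm/2)>(\varrho-\delta)p$. By \eqref{eq:H}--\eqref{eq:count}, with probability tending to $1$,
\[
N\pi\ge N\,\frac am\,|\mathcal K|\,e^{-p(H(\varrho)+\epsilon\nu/2)}\ge ac'\,Ne^{-(1-\epsilon/2)\nu p}\to\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scrlm}]
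SCRLM takes its centers from a uniformly random subsample. It assigns a point to its nearest center if the distance is below a common radius, and labels it $-1$ otherwise. If it has $100\%$ accuracy and cluster $1$ is nonempty, then some ball centered at a subsample point of cluster $1$ contains that cluster and no negative. We show that, with probability tending to $1$, no such ball exists.

By Theorem \ref{thm:low}, we may assume $p\ge p^*(N,m)/2$, so that $\log n=o(p)$. Let $u\in(0,1)$ maximize $D(u,1)$, with value $D^*$. By Lemma \ref{lem:pstar}(d), $p^*(N,m)\sim(\log N)/D^*$. Put $\alpha=(1-u)/d\in(0,1)$ and $s=v/d$. The density of $\N(\alpha,s)$ is proportional to $\N(1,v)^{1-u}\N(0,1)^u$. Its Kullback--Leibler divergences from $\N(1,v)$ and $\N(0,1)$ are therefore $D-u\,\partial_uD$ and $D+(1-u)\partial_uD$. Since $\partial_uD(u,1)=0$,
\begin{equation}\label{eq:kl}
I(s/v)+\frac{(1-\alpha)^2}{2v}=I(s)+\frac{\alpha^2}2=D^*.
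\end{equation}

Condition on the centers and the labeled subsample. Since $\log n=o(p)$, with probability tending to $1$ we have $\|\bmu_1\|^2=p+o(p)$, $\|\bz\|^2=p+o(p)$ and $\langle\bmu_1,\bz\rangle=o(p)$, uniformly over the subsample points $\bx_0=\bmu_1+\sigma\bz$ of cluster $1$. For such a point, let
\[
Q_\pm=\N\big(\alpha\bmu_1\pm\delta(\sigma\bmu_1-\bz),\,sI_p\big).
\]
The divergences of $Q_+$ from $f_1$ and of $Q_-$ from $\phi$, divided by $p$, tend to
\[
I(s/v)+\frac{(1-\alpha-\delta\sigma)^2+\delta^2}{2v}
\qquad\text{and}\qquad
I(s)+\frac{(\alpha-\delta\sigma)^2+\delta^2}2.
\]
By \eqref{eq:kl}, a small fixed $\delta>0$ makes both at most $(1-2c_0)D^*$, for some $c_0>0$ depending only on $\sigma$.

Under $Q_\pm$, the quantity $\|\bx-\bx_0\|^2/p$ concentrates at $y_\pm=s+(1-\alpha\mp\delta\sigma)^2+(\sigma\pm\delta)^2$, and $y_+-y_-=4\alpha\sigma\delta>0$. Let $y$ be the midpoint. The two log-likelihood ratios have variance $O(p)$. By a change of measure, both $\PP_{f_1}(\|\bx-\bx_0\|^2>yp)$ and $\PP_\phi(\|\bx-\bx_0\|^2<yp)$ are at least
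\[
e^{-(1-2c_0)D^*p-o(p)}\ge N^{-1+c_0-o(1)}.
\]
Both $w_1$ and $w_{-1}$ are at least $N^{-o(1)}$. Hence, except with probability $2\exp\{-N^{c_0-o(1)}\}$, the other $N-n$ observations include a member of cluster $1$ that is farther from $\bx_0$ than some negative. A union bound over the at most $n$ choices of $\bx_0$ completes the proof.
\end{proof}
\end{document}
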